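# Every Polynomial-Time, Majority-Consistent Positional Voting System That Respects Dominance Is Broadly Resistant to Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resistance to electoral control is usually established for one voting system at a time. We show that most resistances of Bucklin voting are consequences of axioms. Call a voting system *positional* if it is neutral and depends only on how often each candidate takes each position, in any way whatsoever. We prove that every majority-consistent positional system that has a polynomial-time winner problem and never elects a positionally dominated candidate resists 16 of the 22 standard control types in the unique-winner model. These are all 14 types of candidate control and both types of partition of voters in which ties promote. Plurality satisfies the axioms and is vulnerable to the other six types, so the list is exact unless P = NP. We also treat systems that need not be majority-consistent. Suppose a polynomial-time system compares candidates by a statistic of their ranks that meets a mild monotonicity and continuity condition. It resists all 14 types of candidate control as soon as it elects a non-Borda winner in a single election in which every candidate takes every position in at least one, but fewer than half, of the votes.

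## 1 Introduction

Bartholdi, Tovey, and Trick [BTT92] proposed computational hardness as a defense against a chair who adds, deletes, or partitions candidates or voters in order to make some candidate win. Hemaspaandra, Hemaspaandra, and Rothe [HHR07] added the destructive goal of keeping a candidate from winning. The resulting 22 control types have since been used to compare voting systems. Plurality resists 16 of them [BTT92, HHR07, FHHR09], and fallback voting and normalized range voting resist 20 [EFRS15, Men13].

Erdélyi, Piras, and Rothe [EPR10] proved 18 resistances for Bucklin voting, and a nineteenth appears in [EFRS15]. They recommend this system because it combines broad resistance with simplicity and majority-consistency. We show that these virtues are related. Among positional systems that respect dominance and have a polynomial-time winner problem, majority-consistency *implies* every resistance that plurality has. This covers Bucklin voting, majority judgment [BL07] applied to ranks, the medal-table order, and Borda preceded by a majority test. For Bucklin voting it includes destructive control by partition of voters with ties promoting, which was left open in [EPR10, EFRS15].

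Majority-consistency cannot simply be omitted, since Borda is vulnerable to destructive control by adding and by deleting candidates [LNR+15]. (See [NR21] for its other control problems.) Our second theorem shows that Borda is essentially the only obstacle among polynomial-time *stable rank statistics*, a class that contains Bucklin voting and many other nonlinear systems. One disagreement with Borda on a sufficiently diverse election yields all 14 resistances to candidate control.

Earlier general results concern other problems. There is a dichotomy for control by adding voters under pure scoring rules [HHS14]. Hardness has been derived from axioms for weighted voter control [FHH15] and for deleting bundles of candidates [CFNT17]. Chavrimootoo et al. [CCF+26] use axioms, including majority-consistency, to separate control types as sets. The special behavior of Borda on subsets of candidates, and the use of groups of votes that affect only selected subsets, go back to Saari [Saa89].

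Our axioms leave the winner of most elections unspecified, so the main reductions cannot rely on a formula for it. Instead, they run the winner algorithm on a polynomial-size family of elections, locate a point where the outcome changes, and embed an NP-hard problem at that point.

Section 2 gives the definitions. Section 3 states and proves the results, and Section 4 lists open questions.

## 2 Preliminaries

### 2.1 Elections and Voting Systems

An *election* $(C,V)$ consists of a finite candidate set and a list of linear orders over it. For $A\subseteq C$, the *subelection* $A$ is obtained by restricting all votes to $A$. A *voting system* selects at least one winner whenever $C\neq\emptyset$. The properties below concern nonempty vote lists.

Let $\mathit{score}^i(a)$, the number of *points of $a$ on level $i$*, be the number of votes that rank $a$ among their first $i$ positions. The *Bucklin score* of $a$ is the first level on which $a$ has more than $\|V\|/2$ points. Bucklin voting minimizes this level and then maximizes the points on it. A system is *majority-consistent* if a candidate with Bucklin score 1 is always the unique winner.

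The *position matrix* has one row per candidate, recording how often that candidate takes each position. A system is *positional* if this matrix determines the winners and renaming the candidates renames the winners. In particular, candidates with equal rows win or lose together. We assume no relation between elections of different sizes.

Let $a$ and $b$ be distinct candidates.

- $a$ *dominates* $b$ if $a$ has at least as many points as $b$ on every level, and more on every level up to and including the Bucklin score of $a$.
- $a$ *strictly dominates* $b$ if $a$ has more points than $b$ on every level $i<\|C\|$.

Strict dominance implies dominance: $a$ is last less often than $b$, so its Bucklin score is below $\|C\|$. A system *respects dominance* if dominated candidates never win. This is weaker than the classical positional dominance condition (see [Fis74]), which applies as soon as one level is strict. Plurality, Borda, and Bucklin voting all respect dominance.

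The *histogram* of a candidate is its row divided by $\|V\|$. We identify histograms that differ by trailing zeros. For histograms $h$ and $g$ we write $H_i=h_1+\dots+h_i$ and $G_i=g_1+\dots+g_i$. A histogram of length $r$ is *diverse* if $0<h_i<1/2$ for all $i\le r$, and an election is diverse if all its histograms are.

A *rank statistic* is a total preorder $\succeq$ on histograms. It defines the positional system that elects the candidates with the best histograms. Borda prefers the smaller mean $\mu(h)=\sum_i ih_i$.

A rank statistic is *stable* if the following holds. Whenever a candidate with histogram $h$ strictly dominates one with histogram $g$ in some election, then for each fixed length we have $h'\succ g'$ for all histograms $h',g'$ of that length that are sufficiently close to $h,g$.

Every real-valued statistic that is continuous at each fixed length and increases under strict dominance is stable. So is every refinement of a stable statistic by tie-breaking. Bucklin voting is stable too: strict dominance among $r$ candidates gives $H_{r-1}>1/2$ and $H_i>G_i$ for $i<r$, and these inequalities persist nearby.

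Two histograms of length $r$ with $h_i+g_i\le1$ for all $i$ occur together in some $r$-candidate election. To see this, complete them by equal rows to a doubly stochastic matrix and apply Birkhoff's theorem.

**Lemma 2.1.** *Let $R\ge2$. Under a stable rank statistic, $b$ does not win if some candidate $a$ is always among the first $R$ positions and has more points than $b$ on all levels $i<\min(R,\|C\|)$.*

**Proof.** Let $r$ be the largest position taken by $a$ or $b$. Then $a$ has more points on all levels below $r$. The two histograms occur in an $r$-candidate election, where stability applies. ❑

### 2.2 Types of Electoral Control

We use the unique-winner model and the definitions in [EPR10]. In *constructive* control the chair wants a designated candidate to be the unique winner. In *destructive* control the chair wants to prevent this. Each goal is combined with eleven actions.

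In control by *adding candidates*, the chair adds candidates from a given set, with or without a limit on their number. In control by *deleting candidates*, the chair deletes a limited number of candidates other than the designated one. Control by *adding voters* and by *deleting voters* is analogous, with limits.

The other six actions create two stages. Each of the following comes in model TP, where all winners of a first-stage election advance, and in model TE, where only a unique winner does.

- In *run-off partition of candidates*, $C$ is split into $C_1$ and $C_2$. Those who advance from these two subelections meet in the final.
- In *partition of candidates*, those who advance from $C_1$ meet all of $C_2$.
- In *partition of voters*, $V$ is split into $V_1$ and $V_2$. Those who advance from $(C,V_1)$ and $(C,V_2)$ meet in the final.

The final always uses all of $V$.

### 2.3 Immunity, Susceptibility, Resistance, and Vulnerability

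A system is *susceptible* to a control type if the chair can sometimes achieve a goal that is not met without control. Otherwise it is *immune*. A susceptible system is *vulnerable* if deciding whether the goal can be achieved is in P, and *resistant* if this is NP-hard. All our reductions are polynomial-time many-one reductions.

## 3 Results

### 3.1 Overview

**Theorem 3.1.** *Let $\mathcal E$ be a majority-consistent positional system that respects dominance and has a polynomial-time winner problem. Then $\mathcal E$ is resistant to all 14 types of candidate control, and to constructive and destructive control by partition of voters in model TP.*

Plurality meets these hypotheses and is vulnerable to the other six types [BTT92, HHR07]. This gives the following corollary.

**Corollary 3.2.** *Unless $\mathrm P=\mathrm{NP}$, a standard control type is resisted by all systems satisfying the hypotheses of Theorem 3.1 if and only if it is resisted by plurality.*

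Some condition like dominance is needed. If all candidates tie whenever nobody has a majority of first places, then adding all available candidates is an optimal destructive action.

**Theorem 3.3.** *Let $\mathcal E$ be given by a stable rank statistic and have a polynomial-time winner problem. Suppose there are diverse histograms $h,g$ of equal length with $\mu(h)<\mu(g)$ and $g\succeq h$. Then $\mathcal E$ is resistant to all 14 types of candidate control. In particular, this holds if some diverse election has an $\mathcal E$ winner who is not a Borda winner.*

| Control by | Systems of Thm. 3.1 | Systems of Thm. 3.3 | Plurality | Bucklin |
|---|---|---|---|---|
| Candidates (14 types) | **R** | **R** | R | R |
| Partition of voters, TP, constructive | **R** | ? | R | R |
| Partition of voters, TP, destructive | **R** | ? | R | **R** |
| Partition of voters, TE (2 types) | varies | varies | V | R |
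| Adding or deleting voters, constructive | varies | varies | V | R |
| Adding or deleting voters, destructive | not forced | not forced | V | V |

*Table 1. R means resistant and V vulnerable. Boldface entries follow from this paper. The other entries in the last two columns are from [BTT92, HHR07, FHHR09, EPR10, EFRS15].*

### 3.2 Susceptibility

**Lemma 3.4.** *The systems in Theorems 3.1 and 3.3 are susceptible to the control types named there.*

**Proof.** We use an example in the style of Fishburn [Fis74], with six votes $a\,b\,c$, three votes $c\,a\,b$, four votes $b\,a\,c$, and four votes $b\,c\,a$. The scores of $(a,b,c)$ are $(6,8,3)$ on level 1 and $(13,14,7)$ on level 2, so $b$ is the unique winner. In both $\{a,b\}$ and $\{a,c\}$, candidate $a$ strictly dominates its opponent.

Thus adding or deleting $c$ changes the unique winner. So does the partition $(\{a,b\},\{c\})$, in all four variants.

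For partition of voters, let $V_1$ be a single vote $a\,b\,c$. Then $a$ wins $V_1$ by majority, $b$ wins $V_2$ by strict dominance, and $a$ wins the final. ❑

### 3.3 Candidate Control

All reductions but one start from the following NP-complete problem [GJ79].

**Name:** Exact Cover by Three-Sets (X3C).
**Instance:** A set $B$ of $3k$ elements and a collection $\mathcal S$ of $N$ three-element subsets of $B$.
**Question:** Does some subcollection contain each element exactly once?

By repeating sets, we may assume that $N\ge k$ and that $N$ exceeds any required constant. Put $K=3kN^2$. For $S\subseteq\mathcal S$ define

$$f(S)=\sum_{b\in B}\bigl(\|\{x\in S: b\in x\}\|-1\bigr)^2=3k-3\|S\|+\sum_{(x,y)}\|x\cap y\|.\tag{1}$$

The last sum ranges over the ordered pairs of distinct members of $S$. We have $0\le f(S)\le K$, and $f(S)=0$ exactly when $S$ is an exact cover.

#### Duels

Our elections have two *contenders* $c$ and $d$, a nonempty set $Z$ of *dummies*, and a *pool* $X$ of further candidates. Such an election is a *duel* if it has two properties:

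- **(D1)** No member of $Z\cup X$ wins a subelection that contains a contender.
- **(D2)** $d$ wins no subelection that contains $c$ but misses a dummy.

A subelection is *full* if it contains $\{c,d\}\cup Z$. The phrase "$c$ *fails*" has one of two meanings, fixed throughout each reduction: $c$ is not the unique winner, or $c$ is not a winner. A duel *encodes* an X3C instance if $c$ fails in some full subelection exactly when an exact cover exists.

**Lemma 3.5.** *Suppose that, for both meanings of failure, a duel encoding a given X3C instance can be built in polynomial time. Then all types of candidate control, except possibly constructive control by deleting candidates, are NP-hard.*

**Proof.** For adding candidates, start from $\{c,d\}\cup Z$ and offer $X$. Set all limits to $\|X\|$. For a yes-instance, let $A$ be a full subelection in which $c$ fails.

First let failure mean not being the unique winner, and designate $c$. In a yes-instance the chair can produce $A$ by adding or by deleting candidates. For run-off partition in model TE, the choice $C_1=A$ eliminates $c$. For partition without run-off, take $C_1=\{d\}\cup(X-A)$. By (D1), $d$ is its unique winner, so the final is $A$. In a no-instance, $c$ is the unique winner of every subelection containing it, so no action succeeds. This settles six destructive types.

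Now let failure mean not being a winner. Designate $d$ for the six constructive types, and $c$ for destructive run-off partition in model TP. In a yes-instance, $d$ is the unique winner of $A$. The chair either adds candidates to obtain $A$ or chooses $C_1=A$. In the latter case $d$ uniquely wins the final by (D1).

In a no-instance, $c$ is a winner of every subelection containing it. It can be eliminated only by a tie with $d$ in model TE, which also eliminates $d$. Hence $d$ never becomes the unique winner.

In the run-off with model TP, $c$ reaches the final of a no-instance. A tie there would require $d$ and all dummies to be finalists. By (D1), a dummy advances only from a part containing neither contender. But then $c$ and $d$ meet in the other part without that dummy, and (D2) eliminates $d$. So $c$ wins uniquely. ❑

#### Adjustable votes

Fix an order of the candidates with $Z$ before $X$. We describe a vote as a sequence of candidates and sets. Each set is listed in the fixed order, and "$\cdots$" is the set of all candidates not otherwise mentioned. The *mirror image* of a vote exchanges $c$ and $d$.

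In a subelection $A$ containing both contenders, the *lead* is the vector with entries $\frac12(\mathit{score}^i(c)-\mathit{score}^i(d))$. Let $e_i$ be the $i$th unit vector. Write $[y]=1$ if $y\in A$, and $[y]=0$ otherwise. For $P\subseteq Z\cup X$ put $e_P=e_{\|P\cap A\|+1}$. We use the following *units*, where $y\in Z\cup X$.

| Unit | Votes | Scores of $c$ minus scores of $d$ |
|---|---|---|
| $U(P)$ | $P\ c\ d\cdots$ | $e_P$ |
| $U(P,y)$, $y\notin P$ | $P\ c\ y\ d\cdots$ and $P\ y\ d\ c\cdots$ | $[y]\,e_P$ |
| $U(P,y)$, $y\in P$ | $(P-\{y\})\ c\ y\ d\cdots$ and $(P-\{y\})\ d\ c\cdots$ | $[y]\,e_P$ |

A *switch* of capacity $\Omega$ and integer weight $w\in[-\Omega,\Omega]$ consists of $\Omega+w$ copies of a unit and $\Omega-w$ copies of its mirror image. It adds $w$ times the last column to the lead. Changing its weight only mirrors some votes.

For distinct $x,y\notin P$, a *transfer* of weight $w$ at $P$ for $(x,y)$ consists of a switch $U(P,x)$ of weight $w$ and a switch $U(P\cup\{y\},x)$ of weight $-w$. It adds
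$$w\,[x][y]\,(e_j-e_{j+1})$$
to the lead, where $j=\|P\cap A\|+1$.

To *add sink votes* to a list of $n$ votes means to add, for each $y\in Z\cup X$, $n+1$ copies of $c\ d\cdots y$ and $n+1$ copies of its mirror image. Afterwards each contender strictly dominates each noncontender in every subelection containing both.

Call a list *symmetric* if its multiset of vote descriptions is invariant under all permutations of $X$.

**Lemma 3.6.** *Fix a positional system and a symmetric list. Over all lists obtained by mirroring some of its votes, whether $c$ fails in a full subelection $A$ depends only on $\|A\cap X\|$ and the lead.*

**Proof.** Let $S,S'\subseteq X$ have equal size. Take a permutation of $X$ that maps $S$ onto $S'$ and preserves the fixed order on $S$. It shows that the two corresponding restrictions of the symmetric list agree up to renaming. Mirroring changes neither the rows of noncontenders nor the sum of the contenders' rows, and the lead determines the difference of those two rows. So the position matrix is determined up to renaming pool members. ❑

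#### Majority-consistent systems

The next construction allows some optional votes, which we need only in Section 3.4.

**Construction 3.7.** Let $Z=\{z\}$, $s_0=N^2$, and $\nu=2s_0$. Let $X\supseteq\mathcal S$ have $\nu$ members. In a subelection $A$, write $s=\|A\cap X\|$ and

$$t=\tau+f(A\cap\mathcal S),\qquad \varphi=(s-s_0)^2+t.$$

Here $\tau\in\{0,\dots,T\}$ is a parameter, $T=\kappa\nu(\nu+1)$, and $\kappa$ is an absolute integer constant fixed in the next proof. View $\varphi$ as a multilinear polynomial in the indicators $[x]$, and let $\varphi_0$ be its constant term. With $\Lambda=\nu^2+T+K+1>\varphi$, put

$$\Delta_1=\varphi+1-2[z],\qquad \Delta_2=-\varphi+(1-[z])\varphi_0+\Lambda\bigl(s-[z](s_0+1)\bigr).\tag{2}$$

The quadratic terms of $\Delta_1$ and $\Delta_2$ are opposite, and $\Delta_2$ has no constant term. By (1), the following switches therefore give the lead $\Delta_1e_1+\Delta_2e_2$.

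| # | For each | Switch | Weight | Capacity |
|---|---|---|---|---|
| 1 | | $U(\emptyset)$ | $\varphi_0+1$ | $\Lambda$ |
| 2 | $y\in X\cup\{z\}$ | $U(\emptyset,y)$ | coefficient of $[y]$ in $\Delta_1$ | $\nu+2$ |
| 3 | $y\in X\cup\{z\}$ | $U(\{y\},y)$ | coefficient of $[y]$ in $\Delta_2$ | $\nu\Lambda$ |
| 4 | ordered pair $x\ne y$ in $X$ | transfer at $\emptyset$ | half the coefficient of $[x][y]$ in $\varphi$ | $4$ |

Let $W$ be a symmetric list of polynomial size that consists of pairs of mirror images. It may be empty. Take $W$ together with $M=\|W\|+1$ copies of the switches, and add sink votes. Finally, add any polynomial number of pairs $c\ d\cdots$ and $d\ c\cdots$.

**Lemma 3.8.** *Under the hypotheses of Theorem 3.1, for either meaning of failure and any choice of the optional votes, one can find in polynomial time a value $\tau$ for which Construction 3.7 is a duel encoding the X3C instance.*

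**Proof.** The sink votes give (D1). They also ensure that each contender has Bucklin score at most 2 in every subelection. The lead is $M(\Delta_1e_1+\Delta_2e_2)$. Hence $c$ dominates $d$ if $\Delta_1$ and $\Delta_2$ are both positive, and $d$ dominates $c$ if both are negative.

Suppose both contenders are present and $z$ is absent. Then $\Delta_1>0$. If $s=0$, then $c$ has a majority of first places, and if $s\ge1$, then $\Delta_2>0$. This proves (D2).

In a full subelection,
$$\Delta_1=(s-s_0)^2+t-1,\qquad \Delta_2=-\varphi+\Lambda(s-s_0-1).$$
By Lemma 3.6, failure depends only on $(s,t)$. We can test each pair with $0\le t\le T$ in polynomial time: replace $f$ by $0$, set $\tau=t$, keep all capacities, and run the winner algorithm.

A noncontender precedes both contenders only in $W$ and in lines 2 and 4, and so in $O(M\nu)$ votes. Thus, for an absolute constant $\kappa$, the noncontenders present have at most $\kappa M\nu(s+1)$ first places in total. Since $c$ has $2M\Delta_1$ more first places than $d$, it has a majority whenever $\Delta_1\ge\kappa\nu(s+1)$. We obtain three facts.

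1. If $t>T$, or if $s\le N$, then $c$ is the unique winner by majority-consistency. For $s\le N$ we use $\Delta_1\ge(N^2-N)^2-1$ and the assumption that $N$ is large.
2. If $s\ge s_0+2$, then $c$ dominates $d$ and is the unique winner.
3. At $(s_0,0)$, $d$ dominates $c$, so $c$ fails.

Find a failing pair $(s^*,t^*)$ with $t^*$ as large as possible, and set $\tau=t^*$. By these facts the pair exists, $t^*\le T$, and $N<s^*\le s_0+1$. We claim that an exact cover exists if and only if $c$ fails in a full subelection.

From left to right: Extend an exact cover by $s^*-k$ members of $X-\mathcal S$. There are enough of them, and the resulting pair is $(s^*,t^*)$.

From right to left: If $c$ fails in $A$, the maximality of $t^*$ gives $t^*+f(A\cap\mathcal S)\le t^*$. So $A\cap\mathcal S$ is an exact cover. ❑

#### Stable rank statistics

Assume the hypotheses of Theorem 3.3, with $h$ and $g$ of length $r$. We first adjust these histograms. Move a small share of $g$ from the last position to the first, and a small share of $h$ from the first position to the last, keeping both diverse and $\mu(h)<\mu(g)$. The new $g$ strictly dominates the old $g$, and the old $h$ strictly dominates the new $h$. By stability and transitivity, all histograms of length $R=r+2$ near the new $g$ are strictly better than all those near the new $h$.

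Recall that $\mu(g)-\mu(h)=\sum_i(H_i-G_i)$. By giving small shares to two new positions, we obtain diverse histograms of length $R$, again called $h$ and $g$, with

$$g\succ h,\qquad H_{R-1}>G_{R-1},\qquad \sum_{i\le R-2}(H_i-G_i)>0.$$

Replacing the first $R-2$ entries of $(H_i-G_i)_{i<R}$ by their average gives a positive vector. So there are a common denominator $n_0$ of $h$ and $g$, positive integers $p_i$, and integers $w_j$ such that

$$n_0(H-G)=\sum_{i=1}^{R-1}p_ie_i+\sum_{j=1}^{R-3}w_j(e_j-e_{j+1}).\tag{3}$$

Choose $\varepsilon>0$ such that all entries of $h$ and $g$ lie in $[\varepsilon,\frac12-\varepsilon]$, and let $L=\lceil16R^3/\varepsilon^2\rceil$. All these numbers are constants of the voting system.

**Construction 3.9.** Let $Z=\{z_1,\dots,z_L\}$ and $P_i=\{z_1,\dots,z_{i-1}\}$. Put $s_0=K^2$, $\|X\|=2s_0$, and $T=K^{2R}$. There are two parameters: a set $\Gamma$ with $Z\subseteq\Gamma\subseteq Z\cup X$, and an integer function $\omega$ on the ordered pairs of distinct pool members with $|\omega|\le T$. Take the following switches, all of capacity $\Omega=T\max_{i,j}\{p_i,|w_j|\}$.

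| # | For each | Switches and weights |
|---|---|---|
| 1 | $P\subseteq Z\cup X$ of size at most $R-2$ | $U(P)$, weight $1$ |
| 2 | $i\le R-1$ | $U(P_i)$, weight $Tp_i-\binom{L+s_0}{i-1}$ |
| 3 | $j\le R-3$ and ordered pair $(x,y)$ | transfer at $P_j$, weight $w_j\,\omega(x,y)$ |
| 4 | switch $U(P,x)$ in line 3, and $z\in Z\cup X$ | $U(P)$ and $U(P,z)$, with weights $\Omega$ and $-\Omega$ if $z\in\Gamma$, and weights $0$ otherwise |

For large $N$, the weights in line 2 are at least $T/2$. Add sink votes. Both contenders are always among the first $R$ positions.

For $A\supseteq\{c,d\}\cup\Gamma$, let $s=\|A\cap X\|$ and let $t$ be the sum of $\omega$ over the pairs in $A\cap X$. Line 4 contributes nothing in $A$, so the lead is

$$\sum_{i=1}^{R-1}\left(Tp_i+\tbinom{L+s}{i-1}-\tbinom{L+s_0}{i-1}\right)e_i+t\sum_{j=1}^{R-3}w_j(e_j-e_{j+1}).\tag{4}$$

At $(s,t)=(s_0,T)$ this equals $Tn_0(H-G)$ by (3).

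We complete the election with *core votes*. Let $J$ be a sufficiently large constant multiple of the number of votes so far. Put $h^{(i)}=h+\frac iJ(g-h)$, and fix an index $0\le i<J$. The goal is a list of $2TJn_0$ votes in which $c$ has histogram $h^{(i)}$ at $(s_0,T)$.

Let $b_j$ be the number of appearances in position $j$ that $c$ still lacks. The sum $b=b_1+\dots+b_R$ is even, and the choice of $J$ ensures $\varepsilon b/2\le b_j\le b/2$. So these appearances can be split into pairs of distinct positions. For each pair, add a vote with the contenders in those positions, and add its mirror image. In these votes the dummies fill the rest of the first $L+2$ positions, and $X$ follows. The lead is unchanged, so at $(s_0,T)$ candidate $d$ has histogram $h^{(i+1)}$.

Finally, replace each core vote by $L!$ versions, one for each order of the dummies, and each other vote by $L!$ copies. This only scales the lead. The same core votes are used for all $\Gamma$ and $\omega$.

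**Lemma 3.10.** *Under the hypotheses of Theorem 3.3, for either meaning of failure, a duel encoding the X3C instance can be built in polynomial time.*

**Proof.** We first verify (D1) for Construction 3.9. Let $A$ contain a contender $e$ and a noncontender $y$, and let $\ell<\min(R,\|A\|)$. Outside the core votes, $e$ has more points than $y$ on level $\ell$. By Lemma 2.1, it suffices to show that $e$ has at least as many in the core votes. This is clear if $y\in X$ or $\ell\ge\|A-X\|$. Otherwise put $a=\|A\cap Z\|$ and draw a core vote uniformly at random.

- Suppose $a\ge2R/\varepsilon$. Then $y$ scores with probability at most $\ell/a\le\varepsilon/2$, while $e$ is first with probability at least $\varepsilon/2$.
- Suppose $a<2R/\varepsilon$. Imagine moving both contenders to the top in their given order. Then $e$ always precedes $y$, and with probability at least $1/(2a)$ candidate $e$ is first while $y$ is last in $A-X$. The move alters the restriction to $A$ with probability at most $aR/L$. So the true advantage of $e$ is at least $1/(2a)-2aR/L\ge0$.

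Next suppose that $A$ contains both contenders but misses some $z\in\Gamma$. A switch $U(P,x)$ in line 3 contributes at least $-\Omega e_P$, and the corresponding pair for $z$ in line 4 contributes $\Omega e_P$. Line 2 and all other pairs in line 4 contribute nonnegative vectors. Line 1 is positive on every level below $\min(R,\|A\|)$. By Lemma 2.1, (D2) holds with $\Gamma$ as the set of dummies.

Since $g\succ h$, some index $i$ satisfies $h^{(i+1)}\succ h^{(i)}$. For this index, $c$ is not a winner at $(s_0,T)$. We find such an index by trying all $J$ values with the winner algorithm.

By (4) and Lemma 3.6, failure in a subelection containing $\{c,d\}\cup\Gamma$ depends only on $(s,t)$. We can test any pair with $2\le s\le 2s_0$ and $0\le t\le T$ by taking $\Gamma=Z$ and putting weight $t$ on a single pair. If $t\le K$, all $R-1$ coordinates in (4) are positive for large $N$, so $c$ does not fail.

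Now start at $(s_0,T)$. From a failing pair $(s,t)$, move to any failing pair $(s',t')$ with

$$|s'-s|\le N,\qquad 0\le t'\le t-\lfloor t/K\rfloor,\tag{5}$$

and continue for as long as possible. Since $t>K$, each move multiplies $t$ by at most $1-1/(2K)$. There are thus at most $2K\ln T$ moves, and every value of $s$ that we examine is within $N(2K\ln T+1)<s_0/2$ of $s_0$. Let $(s^*,t^*)$ be the last pair.

Choose $X_0\subseteq X$ of size $s^*-k$, and put $\Gamma=Z\cup X_0$. Identify $N$ other pool members with $\mathcal S$, and remove the rest of the pool from the election. Choose $\omega$ so that each set $X_0\cup S$ with $S\subseteq\mathcal S$ has

$$t=t^*-\lfloor t^*/K\rfloor f(S).$$

By (1), this is achieved by putting the constant term on a pair within $X_0$, the linear terms on pairs with one member in $X_0$, and the quadratic terms on pairs within $\mathcal S$. All these values are at most $T$ in absolute value.

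The result is a duel with dummies $\Gamma$ and pool $\mathcal S$. An exact cover gives the failing pair $(s^*,t^*)$. Every other $S$ gives a pair that satisfies (5) relative to $(s^*,t^*)$, and this pair does not fail because the search has stopped. ❑

#### Constructive control by deleting candidates

In a duel, a constructive chair could simply delete $c$. For this control type we therefore use a different NP-complete problem [GJ79].

**Name:** Hitting Set.
**Instance:** A set $B$, nonempty subsets $S_1,\dots,S_n$ of $B$, and a positive integer $k\le\|B\|$.
**Question:** Does some set of at most $k$ elements meet every $S_j$?

**Lemma 3.11.** *Constructive control by deleting candidates is NP-hard for every system in which strictly dominated candidates never win.*

**Proof.** The candidates are the elements of $B$, the *main candidates* $p,r_1,\dots,r_n$, and enough others to bring their number to a prime $q$, chosen below. The designated candidate is $p$, and the limit is $k$.

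Identify the candidates with $\mathbb Z_q$. Each $a\ne0$ gives a circular order $0,a,2a,\dots$. A *block* consists of the $q(q-1)$ votes obtained by starting each circular order at each candidate. The election consists of the following modified blocks.

| # | For each | Copies | Modification |
|---|---|---|---|
| 1 | $x\in B$ and main candidate $e$ | 2 | In every circular order, move $x$ directly behind $e$ if $e=r_j$ with $x\in S_j$, and directly in front of $e$ otherwise. |
| 2 | main candidate $e$ | 1 for $p$, otherwise 2 | In the $q-1$ votes in which $e$ is last, move $e$ to the top. |

Delete a set $D$ of at most $k$ candidates other than $p$. Fix a survivor $u$ and a level $\ell<q-\|D\|$. Assume that $u$ is a main candidate or that $D\subseteq B$.

In one circular order, $u$ gets exactly $\ell$ points from the votes that start at survivors. It gets a point from the vote that starts at $y\in D$ exactly when fewer than $\ell$ survivors lie strictly between $y$ and $u$. In an unmodified block, the number of candidates between $y$ and $u$ takes each value $0,\dots,q-2$ in exactly one circular order. So $y$ contributes $\ell+O(k)$ points.

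The same estimate holds in a block of line 1 unless $(y,u)=(x,e)$. Indeed, distances involving $x$ are within two of those involving $e$, and other distances change by at most one. The case $(y,u)=(e,x)$ is excluded by our assumption. If $(y,u)=(x,e)$, the contribution is $q-1$ when $x$ is in front of $e$ and $0$ when it is behind.

The modification in line 2 gives $e$ exactly $q-1$ further points. It changes any other score by $O(k)$, since that candidate has distinct positions in the affected votes.

Let $\rho$ be the number of blocks, which does not depend on $q$. Put $\beta=\rho(q-1+\|D\|)\ell$ and $\gamma=2\|D\cap B\|(q-1-\ell)\ge0$. Up to errors of $O(\rho k^2)$, the scores of survivors are

$$\begin{aligned}
\mathit{score}^\ell(p)&=\beta+\gamma+(q-1),\\
\mathit{score}^\ell(r_j)&=\beta+\gamma+(2-2\|D\cap S_j\|)(q-1),\\
\mathit{score}^\ell(u)&=\beta\qquad\text{for all other }u,\text{ if }D\subseteq B.
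\end{aligned}$$

Choose the prime $q=O(\rho k^2)$ so large that it accommodates all named candidates and all errors are below $(q-1)/2$. We claim that a hitting set of size at most $k$ exists if and only if control succeeds.

From left to right: After a hitting set is deleted, $p$ strictly dominates every other survivor.

From right to left: If $r_j$ survives and $D$ misses $S_j$, then $r_j$ strictly dominates $p$. So a successful $D$ contains $r_j$ or meets $S_j$, for every $j$. Taking $D\cap B$ together with one element of $S_j$ for each deleted $r_j$ gives a hitting set of size at most $k$. ❑

Lemmas 3.4, 3.5, 3.8, 3.10, and 3.11 prove Theorem 3.3 and the candidate-control part of Theorem 3.1.

#### The scope of Theorem 3.3

As an application, consider the following rank-dependent versions of Borda (compare [GLMP14]).

**Corollary 3.12.** *Let $\psi$ be continuous and strictly increasing on $[0,1]$. Suppose the system that maximizes $\sum_i(\psi(H_i)-\psi(1))$ has a polynomial-time winner problem. Then either $\psi$ is affine and the system is Borda, or the system resists all 14 types of candidate control.*

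**Proof.** The statistic is stable. If Theorem 3.3 does not apply, then by continuity the statistic is constant on diverse real histograms of equal length and mean. Any distinct $u,v\in(0,1)$ occur among the partial sums of such a histogram. Thus $\psi(u+\delta)-\psi(u)=\psi(v)-\psi(v-\delta)$ for all small $|\delta|$. The monotone function $\psi$ is differentiable at some $v$, so it has that same derivative throughout $(0,1)$. ❑

Unless P = NP, the bound $1/2$ in the definition of diversity cannot be raised.

**Proposition 3.13.** *The stable statistic $F(h)=-\mu(h)-\frac12\max(0,h_1-\frac12)$ is vulnerable to destructive control by partition of candidates in model TE. For every small rational $\delta>0$, it elects a non-Borda winner in an election whose histogram entries all lie in $(0,\frac12+\delta]$.*

**Proof.** Take $h=(0.5+\delta,\,0.3-2\delta,\,0.1+\delta,\,0.1)$ and $g=(0.42-\delta/4,\,0.42+\delta/4,\,0.1,\,0.06)$, and complete the matrix by two equal rows. Borda elects $h$, while $F$ elects $g$.

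Control against $c$ succeeds exactly when $c$ is not the unique winner of some subelection containing it. If some $d$ precedes $c$ in at least half of the votes, then $\{c,d\}$ is such a subelection. Otherwise no rival ever has half of the first places when $c$ is present.

In that case, fix a rival $d$ and let $S$ be the set of further participants. The mean rank of $d$ minus that of $c$ is an affine function $\lambda(S)$. The first-place share $\eta(S)$ of $c$ is a constant minus a coverage function. Candidate $d$ ties or beats $c$ exactly when $\lambda(S)\le0$ or $\lambda(S)-\frac12(\eta(S)-\frac12)\le0$. Both functions are submodular, and submodular functions can be minimized in polynomial time [GLS81]. Susceptibility follows as in Lemma 3.4. ❑

### 3.4 Voter Control

To finish Theorem 3.1, we extend Construction 3.7 by new candidates called *fillers*. The chair will be able to bring any full subelection into the final by arranging a tie, but will be unable to keep $c$ out of it.

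**Construction 3.14.** List $Y=\{d,z\}\cup X$ as $y_1,\dots,y_u$, beginning with $d,z$ and continuing in the fixed order. Put $L=(u-1)^2+2$ and $r=2(L+u)+1$. Call positions $2,\dots,L+u$ the *upper zone* and positions $L+u+2,\dots,r-1$ the *lower zone*.

For each $y\in Y$ and each $o\in\{1,\dots,L\}$, form two *selection votes*.

- The *high vote* of $y$ puts each $y_i\ne y$ in position $L+u+o+i$.
- The *low vote* of $y$ puts each $y_i\ne y$ in position $o+i$.

Through the votes belonging to other members of $Y$, candidate $y$ takes $L$ positions of each zone exactly $u-1$ times, and misses the remaining $u-1$ positions of that zone. In its own votes with $o\le(u-1)^2$, place $y$ so that it takes each missing position exactly $u-1$ times. Use its high votes for the upper zone and its low votes for the lower zone.

For $o\in\{L-1,L\}$, put $y$ in position $r-1$ of its low vote. Provide two versions of the high vote, with $y$ in position $1$ in one and in position $L+u+3$ in the other.

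Every selection vote has $c$ in position $r$. Each vacant position before $r$ is taken by a filler used for that vacancy alone, and all other fillers follow $c$. Let the fillers be $a_1,\dots,a_q$, adding more if necessary so that $q\ge100r$.

Without the fillers, a high vote reads $y\ (Y-\{y\})\ c$ and a low vote reads $(Y-\{y\})\ y\ c$. So the selection votes and their mirror images restrict to a symmetric list, which we use as $W$ in Construction 3.7.

Our election contains all selection votes and their mirror images. It also contains the switches of Construction 3.7 with the fillers appended, and its sink votes with the fillers inserted just before the last candidate. Let $Q$ be one more than the number of these votes. For each $i$ modulo $q$, add the following votes.

| # | Number of voters | Ranking |
|---|---|---|
| 1 | $5Q$ | $c\ a_i\ a_{i+1}\dots a_{i+q-2}\ d\ z\ X\ a_{i-1}$ |
| 2 | $2Q$ | $d\ c\cdots$ |
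| 3 | $2Q$ | $a_i\ d\ c\cdots$ |
| 4 | $Q$ | $a_i\ a_{i+1}\ d\ c\cdots$ |

Without the fillers, these are $5qQ$ pairs $c\ d\cdots$ and $d\ c\cdots$, as Construction 3.7 permits. Choose $\tau$ by Lemma 3.8.

**Lemma 3.15.** *Under the hypotheses of Theorem 3.1, the election $(C,V)$ of Construction 3.14 has the following properties.*

1. *For every nonempty $Y'\subseteq Y$, some list of selection votes has winner set exactly $Y'$.*
2. *If a sublist $V'$ of $V$ contains at least half of the votes of line 1, then $c$ is the unique winner of $(C,V')$.*
3. *If $A$ contains $c$ and a filler, then $c$ is the unique winner of $(A,V)$.*

**Proof.** For the first part, take the $2uL$ selection votes, using the versions with $y$ in position 1 exactly for $y\in Y'$. All members of $Y'$ have the same row. Each has exactly $uL$ points on level $L+u+1$ and more on the next level, so its Bucklin score is $L+u+2$.

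A member of $Y-Y'$ has two points fewer on all levels up to $L+u+2$, and the same number afterwards. Candidate $c$ and each filler have at most one point on every level below $r$. Members of $Y'$ have at least two points on every level and all points on level $r-1$. Thus all candidates outside $Y'$ are dominated, and the members of $Y'$ win together.

For the second part, note that $c$ is always among the first $r$ positions. It therefore suffices to show that $c$ has more points than each rival on every level $\ell\le r$. The list $V'$ contains at least $5qQ/2$ votes of line 1. Candidate $c$ scores in all of them, and a given rival scores in at most $5rQ$ of them. The rival scores while $c$ does not in at most $2qQ$ votes of lines 2–4 and in fewer than $Q$ other votes. Since $5q/2-5r-2q-1>0$, candidate $c$ dominates every rival.

For the third part, we show that $c$ dominates each rival in $A$.

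A filler precedes $c$ in $4Q$ votes of the table and in fewer than $Q$ other votes. It is last while $c$ is first in $5Q$ votes. So $c$ strictly dominates it.

A member of $X\cup\{z\}$ is strictly dominated by $c$ outside the table because of the sink votes, and it follows $c$ in every vote of the table.

It remains to compare $c$ with $d$. Selection votes and sink votes cancel against their mirror images. The switches affect the score difference only on levels 1 and 2, and by less than $Q$. For a fixed $i$, let $j$ be the number of fillers in $A-\{a_{i-1}\}$. The four lines of the table contribute the score difference

$$Q\bigl(5(e_1+\dots+e_{j+1})-2e_1-2e_{1+[a_i]}-e_{1+[a_i]+[a_{i+1}]}\bigr).$$

This vector is nonnegative, since $[a_i]+[a_{i+1}]\le j$. For an index $i$ with $a_i\in A$, it is at least $2Q$ on levels 1 and 2. Lines 1 and 2 ensure that the Bucklin score of $c$ is at most 2. Hence $c$ dominates $d$. ❑

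**Lemma 3.16.** *Under the hypotheses of Theorem 3.1, constructive and destructive control by partition of voters in model TP are NP-hard.*

**Proof.** Use Construction 3.14. For destructive control, designate $c$ and let failure mean not being the unique winner. For constructive control, designate $d$ and let failure mean not being a winner. We claim that an exact cover exists if and only if control succeeds.

From left to right: By Lemma 3.8, $c$ fails in a full subelection $A$ of the duel. Let $V_1$ be the list from Lemma 3.15(1) for $Y'=A-\{c\}$. By Lemma 3.15(2), $c$ is the unique winner on the remaining votes. So the final is $A$, where $c$ fails. In the constructive case, (D1) then makes $d$ the unique winner.

From right to left: Suppose there is no exact cover. One part of any partition contains at least half of the votes of line 1, so $c$ reaches the final. If the final contains a filler, $c$ wins uniquely by Lemma 3.15(3). Otherwise the final is a subelection of the duel, and $c$ does not fail in it. In both cases the chair is unsuccessful. ❑

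Together with Lemma 3.4, this completes the proof of Theorem 3.1.

## 4 Conclusions and Open Questions

Sixteen resistances of Bucklin voting are shared by every majority-consistent positional system that respects dominance and has a polynomial-time winner problem. Within this class, systems can differ in their resistances only on adding voters, deleting voters, and partition of voters in model TE. Among polynomial-time stable rank statistics, a system that lacks even one resistance to candidate control must elect only Borda winners in every diverse election.

Three questions remain. Does the candidate-control part of Theorem 3.1 hold for systems that are not positional? Is it enough there to exclude only strictly dominated candidates? Does Theorem 3.3 extend to partition of voters in model TP? Our results concern the worst case and do not show that control is hard in typical elections.
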